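\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}[section]
\newcommand{\cB}{{\mathcal B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}

\title{Connecting zero-one tables by moves of degree two:\\
reflection patterns and hierarchical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hara and Takemura proved that moves of degree two connect zero-one tables
when every move has a strong crossing pattern. We prove connectivity under a
strictly weaker condition, the existence of a reflection pattern. For
hierarchical models the new condition is also necessary, and we list the
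models satisfying it. The classification allows any generating class and any
numbers of levels. It leaves undecided only the models built on complete
independence of exactly eight binary variables. In particular, moves of degree
two suffice for the dichotomous three-facet Rasch model if and only if some
facet has two levels. When all three facets have $n$ levels, moves of degree
proportional to $n^3$ are unavoidable.
\end{abstract}

\noindent
{\it Key words:} crossing pattern, hierarchical model, many-facet Rasch model,
Markov basis

\section{Introduction}

The method of \citet{diaconis-sturmfels} carries out a conditional test by a
random walk on the tables sharing a sufficient statistic. For item responses
and incidence data the walk must stay among tables of zeros and ones, and an
ordinary Markov basis may then fail to connect the sample space. Moves of
degree two are the easiest to generate, so one would like to know when they are
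enough. \citet{ryser} showed that they are enough for two-way tables with fixed
row and column sums.

A general criterion is Theorem 2.1 of \citet{hara-takemura}: if every move has
a strong crossing pattern, then moves of degree two are distance reducing for
zero-one tables. Those authors point out that few models meet this hypothesis.
They show that degree two is insufficient for $3\times3\times3$ tables under
complete independence, and they leave the many-facet Rasch model as an open
problem.

\citet{rapallo-yoshida} extended Ryser's theorem to two-way tables with
arbitrary positive cell bounds. For network models, \citet{gross} work with the
square-free part of the Graver basis, and \citet{almendra} give a family in
which the zero-one restriction forces moves of growing degree. The hypergraph
exchanges of \citet{kocay-li} and \citet{behrens} allow repeated edges along
the way. Distance reduction without cell bounds is studied by
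\citet{clarke-kosta} and \citet{clarke-kosta-milner}. To our knowledge, it has
not been determined which multiway models have their zero-one tables connected
in degree two.

We replace the strong crossing pattern by a \emph{reflection pattern}, of which
it is a special case, and prove connectivity for an arbitrary configuration
(Theorem \ref{thm:main}). The conclusion is a path of length at most
$n\log_2n$ between tables at distance $n$. Distance reduction has to be given
up, because it forces strong crossing for square-free moves. We then show that
the new condition is necessary and sufficient for hierarchical models, and we
determine the models that satisfy it (Theorems \ref{thm:ci} and
\ref{thm:hier}). One case is left open, namely the $2^8$ complete independence
model and the models that reduce to it.

The rest of this section fixes notation. Section \ref{sec:theory} proves the
general theorem. Section \ref{sec:models} treats the many-facet Rasch model,
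hierarchical models, and a lower bound for three-way tables. Section
\ref{sec:remarks} discusses the open case.

\subsection{Notation and preliminaries}

A configuration is an integer matrix $A$ whose columns are indexed by cells and
whose row space contains $\mathbf 1=(1,\dots,1)$. A fiber consists of the
zero-one tables $x$ with a given value of $Ax$. A move is an integer vector $z$
with $Az=0$. We write $|z|$ for the $L_1$-norm, $\|z\|$ for the Euclidean norm
and $e_i$ for a unit vector. The degree of a move is $|z|/2$. A vector is
\emph{square-free} if its entries lie in $\{0,\pm1\}$, and $\cB_2$ is the set
of nonzero square-free moves of degree at most two. A set $\cB$ of moves
\emph{connects zero-one tables} if any two tables of a fiber are joined, within
the fiber, by steps from $\pm\cB$.

A \emph{part} of $z$ is obtained by replacing some entries of $z$ by zero. It
is \emph{proper} if it is neither $0$ nor $z$. A move $z$ has a \emph{strong
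crossing pattern} if some square-free move $q$ of degree two has the sign of
$z$ in three cells and is not opposite in sign to $z$ in its fourth cell. For
square-free $z$ this means $\ip qz\ge3$. The theorem of Hara and Takemura
assumes such a pattern for every nonzero move.

We use Carath\'eodory's theorem in the following form. If $0$ is a convex
combination of vectors spanning a space of dimension $d$, then it is a convex
combination, with positive weights, of at most $d+1$ of them.

\section{Theoretical results}
\label{sec:theory}

Call a square-free vector with exactly two nonzero entries a \emph{pair}.

\begin{definition}
A square-free move $z$ has a \emph{reflection pattern} if there are a proper
part $u$ of $z$, an integer $k\ge0$, a vector $h$, and pairs $p_1,\dots,p_r$
$(r\ge0)$ with disjoint supports such that, with $v=z-u$ and
$p=p_1+\dots+p_r$,
\begin{equation}
\label{eq:pattern}
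Ap_j=h\ \ (1\le j\le r),\quad Au=kh,\quad
\ip pu\ge 2k-1,\quad \ip pv\le-(2k-1).
\end{equation}
\end{definition}

The existence of a pattern depends only on the linear relations among the
columns of $A$. The case $k=r=0$ says that a proper part of $z$ is a move. A
strong crossing pattern $q$ gives the case $k=1$, $r=2$. Indeed, let $u=p_1$ be
the restriction of $q$ to two cells where it agrees with $z$, and let
$p_2=u-q$. Then $\ip pu=2$ and $\ip pv=2-\ip qz\le-1$. Hence the hypothesis of
Hara and Takemura implies the following condition for $\cB=\cB_2$.

\begin{condition}[Existence of a reflection pattern]
\label{cond}
The set $\cB$ contains $\cB_2$, and every nonzero square-free move outside
$\pm\cB$ has a reflection pattern.
\end{condition}

\begin{theorem}
\label{thm:main}
A set $\cB$ of moves satisfying Condition \ref{cond} connects zero-one tables.
Two tables of a fiber at $L_1$-distance $n>0$ are joined in at most $n\log_2n$
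steps.
\end{theorem}

The idea is to take a table between the two given ones, although it lies in the
wrong fiber, and to push it back by an operation resembling shifting in
extremal set theory.

\begin{proof}
Let $x,y$ be the tables and put $z=y-x$. We use induction on $n=|z|$. We may
assume $z\notin\pm\cB$, so that (\ref{eq:pattern}) is available.

For a zero-one table $s$, call
$\sigma_j(s)=\ip{p_j}{s-\frac12\mathbf 1}\in\{-1,0,1\}$ the \emph{state} of the
$j$th pair, and put $\sigma(s)=\sum_j\sigma_j(s)$. Each of the states $\pm1$
determines both entries of $s$ on the pair. A filling in state $0$ differs from
each of these two fillings in exactly one cell. A pair in state $1$ can be
\emph{lowered} to state $-1$ by subtracting $p_j$, which changes $As$ by $-h$.
The inverse operation is \emph{raising}. Lowering one pair and raising another
is a step in $\cB_2$.

\smallskip
\noindent{\bf Claim.} Let $s,w$ be zero-one tables with $\sigma(w)>\sigma(s)$,
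and let $w$ have a pair in state $1$. Then we can lower one pair of $w$, and
apply to $s$ at most one step in $\cB_2$, so that $\sigma(s)$ is unchanged and
$|w-s|$ does not increase.

\smallskip
If some pair is in state $1$ in $w$ but not in $s$, lower it in $w$. Otherwise
some pair $j$ is in state $1$ in both tables. Since $\sigma(w)>\sigma(s)$, some
pair $l$ is then in state $0$ in $w$ and in state $-1$ in $s$. Lower $j$ in both
tables and raise $l$ in $s$. This keeps the distance, and proves the claim.

\smallskip
Both $x+u$ and $x+v$ are zero-one tables, and
$\sigma(x+u)-\sigma(x+v)\ge4k-2$. The substitution
$(u,v,p_j,h)\mapsto(v,u,-p_j,-h)$ preserves (\ref{eq:pattern}) and negates
$\sigma$. So we may assume that $w=x+u$ has $\sigma(w)\ge2k-1$. In particular
$w$ has at least $k$ pairs in state $1$. Moreover,
\[
\sigma(w)-\sigma(x)=\ip pu\ge2k-1,\qquad
\sigma(w)-\sigma(y)=-\ip pv\ge2k-1 .
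\]
Each lowering decreases $\sigma(w)$ by two. We can therefore apply the claim
$k$ times starting from $(x,w)$, and separately $k$ times starting from
$(y,w)$. This gives $(x',w')$ and $(y',w'')$ with
\[
|w'-x'|\le|u|<n,\qquad |w''-y'|\le|v|<n .
\]
As $Aw=Ax+kh$, all four tables lie in the fiber of $x$. By induction $x'$ is
joined to $w'$, and $y'$ to $w''$. Both $w'$ and $w''$ come from $w$ by
lowering $k$ pairs, so they are joined by at most $k$ steps in $\cB_2$. Thus
$x$ is joined to $y$ in at most
\[
3k+|u|\log_2|u|+|v|\log_2|v|
\]
steps. If $k\ge1$, then $\ip{\mathbf 1}u=k\ip{\mathbf 1}{p_1}$ is even, so
$|u|$ and $|v|$ are even, and (\ref{eq:pattern}) gives $2k\le\min(|u|,|v|)$.
The bound now follows from the entropy inequality
$a\log_2a+b\log_2b+2\min(a,b)\le(a+b)\log_2(a+b)$.
\end{proof}

The conclusion cannot be replaced by distance reduction. Suppose that a move
$q$ of degree two can be added to $x$ or subtracted from $y$. Then $z-q$ is
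square-free, so $|z-q|=|z|-2\ip qz+4$. Thus the distance decreases only if $q$
is a strong crossing pattern for $z$. Now consider $4\times4\times2$ tables
with fixed one-way margins and the primitive move
\[
z=e_{111}+e_{221}+e_{332}+e_{442}-e_{122}-e_{212}-e_{341}-e_{431}.
\]
In a move of degree two, each cell shares each of its levels with a cell of the
opposite sign. No cell of $z$ has this relation to two cells of $z$ of the
opposite sign, so $z$ has no strong crossing pattern. Yet $\cB_2$ satisfies
Condition \ref{cond} for this model, by Lemma \ref{lem:IJ2} below. Hence
Condition \ref{cond} is strictly weaker than strong crossing, even if the
latter is required only of square-free primitive moves.

Reflection patterns arise from symmetries. Call $h$ a \emph{root} if there are
$r\ge1$ pairs $p_j$ with disjoint supports and $Ap_j=h$, whose sum $p$ lies in
the row space of $A$.

\begin{proposition}
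\label{prop:root}
If a square-free move $z$ has a proper part $u$ such that $Au$ is an integer
multiple of a root, then $z$ has a reflection pattern.
\end{proposition}

\begin{proof}
The negative of a root is a root, so let $Au=kh$ with $k\ge0$. The moves $z$
and $u-kp_1$ are orthogonal to $p$. Hence $\ip pu=2k$ and $\ip p{z-u}=-2k$.
\end{proof}

For necessary conditions we restrict the set of cells. A \emph{flat} is the set
$F$ of cells where some given vectors of the row space all vanish. Taking a
generic combination, we can write $F=\{i:\theta(i)=0\}$ with a single $\theta$
in the row space. Let $A_F$ consist of the columns in $F$. Part (i) below is
the familiar passage to a face of a zonotope, used for hypergraph degree
sequences by \citet{liu}.

\begin{proposition}
\label{prop:flat}
Let $F$ be a flat.
\begin{itemize}
\item[(i)] If the moves of degree at most $D$ connect zero-one tables for $A$,
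the same is true for $A_F$.
\item[(ii)] If $\cB_2$ satisfies Condition \ref{cond} for $A$, the same is true
for $A_F$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Extend a zero-one table on $F$ by $1$ where $\theta>0$ and by $0$ where
$\theta<0$. These extensions are exactly the zero-one tables maximizing
$\ip\theta x$, which is constant on fibers. So a path starting from one of them
changes no cell outside $F$.

(ii) Take a pattern for a move supported on $F$. If $k=0$, no pairs are needed.
If $k\ge1$, then $k\ip\theta{p_j}=\ip\theta u=0$, so each pair lies inside $F$
or is disjoint from $F$. Discard the pairs of the second kind.
\end{proof}

Call a flat an \emph{obstruction} if it supports a nonzero square-free move but
no element of $\cB_2$. By (i), $\cB_2$ does not connect zero-one tables when an
obstruction exists.

\section{Connectivity results for specific models}
\label{sec:models}

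Every variable is assumed to have at least two levels. Restricting variables to
subsets of their levels defines a flat. Restricting a variable to one level
deletes it from the model.

\subsection{Many-facet Rasch model and complete independence}

In the dichotomous Rasch model with $n$ facets, the positive responses form a
zero-one table of format $N_1\times\dots\times N_n$. The sufficient statistic
is the set of its one-way margins, as in the complete independence model. Order
the variables so that $N_1\ge\dots\ge N_n$. We call the format
\emph{admissible} if $n\le7$ and the following requirement holds.
\[
\begin{array}{c|l}
n&\text{requirement}\\ \hline
1,\,2&\text{none}\\
3&N_3=2\\
4&N_3=2,\ N_2\le3\\
5&N_2=2\\
6&N_2=2,\ N_1\le3\\
7&N_1=2
\end{array}
\]
We write $2^m$ for $m$ binary variables.

\begin{theorem}
\label{thm:ci}
Under complete independence, $\cB_2$ satisfies Condition \ref{cond} for every
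admissible format, and so connects its zero-one tables. For every
non-admissible format other than $2^8$, it does not connect zero-one tables.
\end{theorem}

Each admissible format is a flat of $I\times J\times2$, $J\times2^4$,
$J\times3\times2^2$, $3\times2^5$ or $2^7$. By Proposition
\ref{prop:flat}(ii), the first assertion follows from the five lemmas below. In
their proofs $z$ is a square-free move of degree at least three with no
reflection pattern, and we seek a contradiction. Any nonzero part of $z$ with
at most four cells is proper. By Section \ref{sec:theory},
\begin{itemize}
\item[(R)] no proper part $u$ has $Au$ equal to an integer multiple of a root;
\item[(C)] $\ip qz\le2$ for all $q\in\cB_2$.
\end{itemize}

Changing one variable from a given level to another given level defines a root.
The pairs are indexed by the levels of the other variables, and $p$ is the
difference of two level indicators. Simultaneously changing two binary
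variables $c_a,c_b\in\{0,1\}$ from $00$ to $11$, or from $01$ to $10$, also
defines a root. Here $p$ is $c_a+c_b-1$ or $c_a-c_b$.

In Lemmas \ref{lem:J2222}--\ref{lem:32222} the levels of the first variable are
called \emph{columns}, and $c(i)\in\{0,1\}^m$ is the coordinate of cell $i$ in
the factor $2^m$. The \emph{gain} of a part $u$ is $\sum_iu(i)c(i)$. A
\emph{domino} is a part made of a positive and a negative cell in one column.
Thus $z$ is a sum of disjoint dominoes, whose gains add up to zero. The
\emph{weight} of a gain is its number of nonzero entries. An integer vector is
\emph{special} if it is an integer multiple of some $e_a$ or $e_a\pm e_b$. By
(R), a proper part with zero margins outside the factor $2^m$ cannot have a
special gain.

\begin{lemma}
\label{lem:IJ2}
For the format $I\times J\times2$, $\cB_2$ satisfies Condition \ref{cond}.
\end{lemma}

\begin{proof}
Regard each cell of $z$ as an edge between its first two levels, directed
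according to its sign. In-degrees equal out-degrees, so $z$ splits into
directed cycles. The image of a cycle under $A$ is a multiple of the root that
changes the third variable. By (R), $z$ is a single cycle, of length at least
six. By (R) again, consecutive cells differ in the third variable. Then all
positive cells are in one layer and all negative cells are in the other, so the
third margin is not zero.
\end{proof}

\begin{lemma}
\label{lem:J2222}
For the format $J\times2^4$, $\cB_2$ satisfies Condition \ref{cond}.
\end{lemma}

\begin{proof}
Split $z$ into dominoes. No gain is special, so each has weight three or four.
No sum of two gains is special either. This excludes the inner products $-4,-2$
for weights $(4,4)$, the inner products $-3,-2,-1$ for weights $(3,3)$, and the
inner product $-3$ for weights $(3,4)$. Hence inner products are at least $0$
for equal weights and at least $-1$ otherwise.

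Write $0=\sum\lambda_gg$ as a convex combination of at most five gains. Let $a$
be the total coefficient of those of weight three. Then
\[
0=\Bigl\|\sum\lambda_gg\Bigr\|^2\ge3\sum\lambda_g^2-2a(1-a)
\ge\tfrac35-\tfrac12>0. \qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:J322}
For the format $J\times3\times2^2$, $\cB_2$ satisfies Condition \ref{cond}.
\end{lemma}

\begin{proof}
Call the levels of the second variable \emph{rows}. View a domino as an arc
from the row of its negative cell to the row of its positive cell. Every vector
in $\{0,\pm1\}^2$ is special, so these two rows differ. By (R) the gain is
nonzero. It is either \emph{axial}, $\pm e_a$, or \emph{diagonal},
$(\pm1,\pm1)$. We establish four facts about all dominoes of $z$.

\smallskip
(a) \emph{Of two dominoes with opposite arcs, exactly one is axial.} They lie
in different columns, and their total gain is not special. So it is
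$(\pm2,\pm1)$ or $(\pm1,\pm2)$.

(b) \emph{Two disjoint dominoes whose arcs lie on the same directed triangle do
not have opposite gains.} Otherwise the image of their sum is a multiple of a
root changing the row.

(c) \emph{Let an axial domino go from row $i$ to row $i'$ and change $c_a$ from
$\alpha$ to $\beta$. Then all positive cells in row $i$ have $c_a=\beta$, and
all negative cells in row $i'$ have $c_a=\alpha$.} The second statement is the
first one for $-z$. For the first, write cells as (column, row, $c$), and
relabel so that the domino goes from $(j,1,00)$ to $(j,2,10)$. By (R) no cell
$(j',1,00)$ is positive. Suppose that $(j',1,01)$ is positive. Then $j'\ne j$.
Applying (C) to
\[
q=e_{(j,2,10)}-e_{(j,1,00)}+e_{(j',1,01)}-e_{(j',2,11)}
\]
shows that $(j',2,11)$ is positive too. Column $j'$ therefore has at least two
negative cells. Since dominoes change the row and have nonzero gain, these are
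$(j',3,00)$ and $(j',3,10)$. So both an axial and a diagonal domino go from row
3 to row 1, and the same holds from row 3 to row 2. But row 3 also has a
positive cell, so some domino enters row 3. This contradicts (a).

(d) \emph{No two axial dominoes have opposite gains.} In the situation of (c),
the sum of $z$ over the cells with $c_a=\beta$ is positive in row $i$ and in
row $i'$. A domino of opposite gain would make this sum negative in two rows,
and there are only three rows.

\smallskip
By (d) we may relabel so that every axial gain is $e_1$ or $e_2$. By (c), a
domino that ends where a domino of gain $e_a$ starts, or starts where it ends,
has a nonnegative $a$th gain coordinate.

Split $z$ into dominoes, and split these into directed cycles of length two or
three. Some cycle $T$ has a total gain with coordinate sum at most zero. If $T$
contained an axial domino, it would contain no gain $(-1,-1)$, and this sum
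would be positive. So all gains in $T$ are diagonal, and $T$ is a triangle by
(a). By (b) its gains take at most two values, and they have a common entry $s$
in some coordinate $a$.

Some other domino $\delta$ of the splitting has entry $-s$ in coordinate $a$.
Thus $T$ is a proper part. Its gains are not all equal, since three times a
diagonal vector is special. An arc of $T$ ends where $\delta$ starts, so
$\delta$ is diagonal by (c). By (a) the arc of $\delta$ is an arc of $T$. Its
gain is opposite to one of the two gains in $T$, contrary to (b).
\end{proof}

\begin{lemma}
\label{lem:32222}
For the format $3\times2^5$, $\cB_2$ satisfies Condition \ref{cond}.
\end{lemma}

\begin{proof}
Among the nonzero moves whose nonzero entries all have the sign of $z$, choose
$z'$ with $|z'|$ minimal. No $q\in\cB_2$ has the sign of $z'$ in three cells.
Indeed, (C) would give $z=-q$ in the fourth cell, and $z'-q$ would be a smaller
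choice.

Apply Carath\'eodory's theorem to the signed columns of $A$ on the support of
$z'$. We get a real vector $\lambda\ne0$ with $A\lambda=0$, whose nonzero
entries have the sign of $z'$ and whose support is minimal. It has at most nine
cells, and at most eight if it meets only two columns. We consider only these
cells from now on.

\smallskip
\noindent{\bf Inner products.} Every domino has a gain of weight at least
three. Let $g,g'$ be gains from different columns with $\ip g{g'}\le-2$. Since
$g+g'$ is not special, $\ip g{g'}=-2$ and the weights are $(3,4)$ or $(4,5)$.

Suppose that they are $(3,4)$, and write $g'=d^+-d^-$ in terms of the
coordinates of its two cells. Then $g'=-g$ on two coordinates of the support of
$g$, and $g'=0$ on the third. Hence $d^++g$ or $d^--g$ lies in $\{0,1\}^5$.
This gives a move of degree two containing the first domino and one cell of the
second with its sign, which we have excluded.

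So inner products between columns are at least $-1$, except that $-2$ may occur
for weights $(4,5)$. For gains $g_j$ from distinct columns and $\alpha_j\ge0$,
it follows that
\begin{equation}
\label{eq:gram}
\Bigl\|\sum_j\alpha_jg_j\Bigr\|^2\ge4\sum_j\alpha_j^2-\Bigl(\sum_j\alpha_j\Bigr)^2 .
\end{equation}
To see this, let $\sum_4$ and $\sum_5$ range over the $n_4$ gains of weight
four and the $n_5$ gains of weight five. The difference of the two sides is at
least
$\sum_4\alpha_j^2+2\sum_5\alpha_j^2-2(\sum_4\alpha_j)(\sum_5\alpha_j)$, which
is nonnegative because $n_4n_5\le2$.

\smallskip
\noindent{\bf Averaging.} For each column $j$ met by $\lambda$, let $\alpha_j$
be the sum of the positive entries of $\lambda$ in it. In each such column
choose a positive and a negative cell, all independently, with probabilities
proportional to $|\lambda(i)|$. Let $G_j$ be the resulting gain and put
$V_j=E\|G_j-EG_j\|^2\le5/2$. Since $\sum\alpha_jEG_j=0$, taking expectations in
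(\ref{eq:gram}) gives $\sum(4-V_j)\alpha_j^2\le(\sum\alpha_j)^2$. By the
Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:var}
\sum_j\frac1{4-V_j}\ge1,
\end{equation}
with equality only if $(4-V_j)\alpha_j$ does not depend on $j$.

The number $V_j$ is the sum of the variances of the two chosen cells. Each
nonconstant coordinate of a cell contributes at most $1/4$. For a distribution
on exactly three points, some nonconstant coordinate contributes less.
Otherwise one point would have probability $1/2$ and the other two would agree
everywhere.

Within a column, cells of opposite sign have Hamming distance at least three.
So cells of the same sign have distance at most four. If two have distance
four, then every cell of the opposite sign differs from them in their common
coordinate and is at distance three from both. In that case any two cells of
the opposite sign have even distance. This distance is not four, since the four
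cells would then have gain $\pm2e_a$. These remarks give the following bounds.
\[
\begin{array}{c|ccccc}
\text{cells in column }j&2&3&4&5&\text{any number}\\ \hline
V_j&0&\le1&\le3/2&<2&\le5/2\\
1/(4-V_j)&1/4&\le1/3&\le2/5&<1/2&\le2/3
\end{array}
\]
Thus (\ref{eq:var}) fails for one column, and for two columns with at most
eight cells. For three columns with at most nine cells it fails unless the
sizes are $(3,3,3)$; note that $\frac14+\frac13+\frac25<1$.

For sizes $(3,3,3)$ equality must hold. Then all $V_j$ equal $1$ and the
$\alpha_j$ are equal. So each $EG_j$ has one entry $\pm1$ and four entries
$\pm\frac12$, and $EG_1+EG_2+EG_3=0$. But in some coordinate all three entries
are $\pm\frac12$, which is impossible.
\end{proof}

\begin{lemma}
For the format $2^7$, $\cB_2$ satisfies Condition \ref{cond}.
\end{lemma}

\begin{proof}
Without changing the row space, take the columns $a_i$ of $A$ to be the vectors
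of $\{\pm1\}^8$ with first entry $1$. Let $g\in\mathbb Z^8$ be $e_a$ or
$e_a\pm e_b$. The vectors of $\{\pm1\}^8$ that agree with $g$ on its support
fall into couples with sum $2g$. Each such vector is $\pm a_i$, and no cell $i$
occurs twice. Replacing $\pm a_i$ by $\pm e_i$ gives disjoint pairs with
$p(i)=\ip g{a_i}/\|g\|^2$. So $2g$ is a root.

The set $W=\{z(i)a_i:z(i)\ne0\}$ has sum zero. By (R), no nonempty proper
subset of even size has a special sum. In particular all inner products in $W$
are at least $-2$. Divide $W$ into two classes by the product of the entries.
For distinct $w,w'$ we can write $\ip w{w'}=4E_{ww'}$ within a class and
$\ip w{w'}=4E_{ww'}-2$ between classes. Here $E_{ww'}\in\{0,1,2\}$, and the
value $2$ occurs only between classes. We view $E$ as a multigraph.

Write $0=\sum\lambda_ww$ as a convex combination of $m\le9$ vectors with
positive weights, and restrict $E$ to them. Let the two classes contribute
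$m_1$ and $m_2$ vectors, with total weights $a$ and $b$. Taking inner products
with $w$ gives
\begin{equation}
\label{eq:linear}
\lambda_w+\frac12\sum_{w'\ne w}E_{ww'}\lambda_{w'}=
\begin{cases}b/4&\text{in the first class},\\ a/4&\text{in the second class}.\end{cases}
\end{equation}
Consequently
\[
\Phi:=\sum_w\lambda_w^2+\sum_{\{w,w'\}}E_{ww'}\lambda_w\lambda_{w'}
=\frac{ab}2\le\frac18 .
\]
If $m\le8$, this forces $E=0$ and $m_1=m_2=4$.

Let $m=9$. We apply the Cauchy--Schwarz inequality after grouping terms.
\begin{itemize}
\item Two disjoint edges give $\Phi\ge1/(5+\frac83)>\frac18$, because
$s^2+st+t^2\ge\frac34(s+t)^2$.
\item A path on three vertices gives $\Phi>1/(6+2)$, because
$r^2+s^2+t^2+rs+st>\frac12(r+s+t)^2$ for $s>0$.
\item A double edge gives $\Phi\ge\frac18$. Equality requires the weights of
its ends to sum to $\frac18$ and all other weights to equal $\frac18$. Its ends
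lie in different classes, so $a\ne\frac12$ and $ab/2<\frac18$.
\end{itemize}
So $E$ has at most one edge, and we solve (\ref{eq:linear}) with $m_1+m_2=9$.
With no edge we get $m_1m_2=16$. With an edge between the classes we get
$14a=(3m_1+1)b$ and $14b=(3m_2+1)a$, so $9m_1m_2=168$. Both are impossible.
With an edge inside a class, say the first, we get $12a=(3m_1-2)b$ and
$4b=m_2a$, so $(m_1,m_2)=(6,3)$.

In every case $|W|\ge8$, and $W$ contains mutually orthogonal $r_1,r_2,r_3$ and
mutually orthogonal $s_1,s_2,s_3$ with all $\ip{r_i}{s_j}=-2$. Permuting and
negating coordinates preserves special vectors. So we may assume that the
coordinates form four blocks of size two, on which $(r_1,r_2,r_3)$ has the
signs
\[
(+,+,+),\quad(+,-,-),\quad(-,+,-),\quad(-,-,+).
\]
The equations $\ip{r_i}{s_j}=-2$ show that the block sums of $s_j$ are
$(-2,0,0,0)$ or $(0,2,2,2)$. Two vectors of the second kind are not orthogonal.
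Hence two vectors, say $s_1$ and $s_2$, are of the first kind. Being
orthogonal, they agree on one of the last three blocks and are opposite on the
other two. Add to $s_1+s_2$ the two vectors $r_i$ that are negative on that
block. The sum has a single nonzero entry, so it is special, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ci}]
Only the second assertion remains. By restricting levels, a non-admissible
format other than $2^8$ reduces to one of
\[
2^9,\quad 3\times2^6,\quad 3\times3\times2^3,\quad 3\times3\times3,\quad
4\times4\times2^2,\quad 4\times2^5 .
\]
We give an obstruction for each.

View the cells of $2^9$ as $3\times3$ zero-one matrices. Requiring all row and
column sums to be one defines a flat, made of the six permutation matrices. Its
moves are the multiples of the sum of the even permutations minus the sum of
the odd ones, which has degree three. For the next three formats, encode one,
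two or three rows of the matrix by a ternary variable giving the position of
the $1$. These obstructions are versions of the examples of \citet{gabelman}
and \citet{hara-takemura}.

For $4\times4\times2^2$, colour the eight boundary points of $\{0,1,2\}^2$
alternately black and white. Use the black points $P$ and the white points $Q$
as the levels of the first two variables. The flat
$Q-P=(c_1+c_2-1,\,c_1-c_2)$ consists of the eight edges of the boundary cycle.
Its moves are the multiples of the alternating sum of these edges, which has
degree four.

For $4\times2^5$, label the columns $j=5,7,8,10$ and view $c$ as a subset of
$\{2,3,4,5,6\}$. Take the flat where the elements of $c$ sum to $j$. It has the
following eight cells, and the indicated signs form a move.
\[
\begin{array}{c|cccc}
j&5&7&8&10\\ \hline
+&\{2,3\}&\{2,5\}&\{3,5\}&\{4,6\}\\
-&\{5\}&\{3,4\}&\{2,6\}&\{2,3,5\}
\end{array}
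\]
The four gains have distinct nonempty supports, so the flat supports no element
of $\cB_2$. This is a cancellation relation of the type found by \citet{kps}.
\end{proof}

\subsection{Hierarchical models}

A hierarchical model fixes the margins of certain sets of variables, its
generators. We assume that every variable belongs to a generator. We say that
the model \emph{has core} $N_1\times\dots\times N_n$ if the variables can be
partitioned into sets $S,T$ and nonempty sets $V_1,\dots,V_n$ with the
following properties.
\begin{itemize}
\item The maximal generators are
$S\cup T\cup V_1,\ \dots,\ S\cup T\cup V_{n-1}$ and $S\cup V_n$.
\item Either $T=\emptyset$, or $n\ge3$ and $V_n$ is a single binary variable.
\item The variables in $V_j$ have $N_j$ joint levels.
\end{itemize}
Fixing the levels of $S\cup T$ gives a flat, on which the model is complete
independence in the format of the core.

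\begin{theorem}
\label{thm:hier}
For a hierarchical model that does not have core $2^8$, the following are
equivalent.
\begin{itemize}
\item[(i)] $\cB_2$ connects zero-one tables.
\item[(ii)] $\cB_2$ satisfies Condition \ref{cond}.
\item[(iii)] The model has an admissible core.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{thm:main} shows that (ii) implies (i).

Assume (iii), and let $z$ be a square-free move of degree at least three. Its
restriction to a joint level of $S$ is a move. If $z$ meets two such levels, it
has a pattern with $k=0$. So we may work within one level and assume
$S=\emptyset$. Suppose that $z$ meets two joint levels of $T$, and let $u$ be
its restriction to one of them. All margins of $u$ fixed by the model vanish,
except possibly that of $V_n$. Changing this binary variable defines a root,
and $Au$ is an integer multiple of it, so Proposition \ref{prop:root} applies.
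Otherwise $z$ is a move of the core and has a pattern by Theorem \ref{thm:ci}.
This proves (ii).

Assume (i). Let $G$ be the graph joining two variables when they lie in a
common generator. In the next three steps, unnamed variables are restricted to
one level. Named variables are restricted to the levels $0,1$ unless we say
otherwise.

\smallskip
\noindent{\bf Step 1.} \emph{Every clique of $G$ lies in a generator.}
Otherwise take a minimal clique that does not, of size $s\ge3$. The moves on
these $s$ variables are the multiples of $(-1)^{i_1+\dots+i_s}$. This move has
degree $2^{s-1}\ge4$, so we have an obstruction.

\smallskip
\noindent{\bf Step 2.} \emph{$G$ has no induced path or cycle on four
vertices.} Let $1,2,3,4$ be its vertices in order. On the flat $i_1=i_4$ the
model becomes $[12][23][13]$, which is the obstruction of Step 1.

\smallskip
\noindent{\bf Step 3.} \emph{Let $2,1,3$ be an induced path. Then at most one
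further vertex is adjacent to none of its vertices, and such a vertex is
binary.} If such a vertex $4$ has three levels $0,1,2$, take the flat
$i_4=i_2+i_3$. If there are two such vertices $4,5$, adjacent or not, take the
flat $i_4+2i_5=i_2+i_3$. In both cases the cells correspond to the eight values
of $(i_1,i_2,i_3)$. The margins $[12]$ and $[13]$ force a move to have the form
$\gamma_{i_1}(-1)^{i_2+i_3}$. The remaining margins vanish exactly when
$\gamma_0+\gamma_1=0$. So the flat is an obstruction.

\smallskip
Call a vertex \emph{universal} if it is adjacent to all others. A connected
graph with the property in Step 2 has a universal vertex \citep{wolk}. Indeed,
let $v$ have maximum degree and suppose that $v,u,w$ is an induced path. Then
$v$ has a neighbour $t\neq u$ not adjacent to $u$, and $t,v,u,w$ induce a path
or a cycle.

If $G$ is complete, the model has a core with $n=1$. Otherwise let $S$ be the
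set of universal vertices, so that $G-S$ is disconnected. If its components are
all complete, take them as the $V_j$ and put $T=\emptyset$.

If a component $H$ is not complete, it contains an induced path on three
vertices. By Step 3 the rest of $G-S$ is a single binary variable, which we
take as $V_n$. Let $T$ be the set of universal vertices of $H$. Then $H-T$ is
disconnected, and its components are complete by Step 3 again. Take them as
$V_1,\dots,V_{n-1}$.

By Step 1 the model has a core in each case. This core is admissible by
Proposition \ref{prop:flat}(i) and Theorem \ref{thm:ci}.
\end{proof}

For example, if no variable is binary, then $\cB_2$ connects zero-one tables if
and only if the model has at most two maximal generators.

\subsection{Three-way tables without a binary variable}

Outside the admissible formats, adding moves of moderate degree need not help.
The next bound has the same order as the trivial upper bound $n^3/2$. Its proof
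uses repeated doubling, in the spirit of \citet{deloera-onn}.

\begin{proposition}
Let $n\ge72$. Every set of moves connecting zero-one $n\times n\times n$ tables
under complete independence contains a move of degree greater than $(n/72)^3$.
\end{proposition}

\begin{proof}
Let $\mu\ge1$ be the largest integer with $36\cdot2^\mu\le n$, and put
$m=3\mu$. We first build a smaller table whose levels carry real scores.

The first variable has groups $S_l^\pm$ $(0\le l<m)$ of three levels, with
scores $0,2^l,2^{l+1}$. The second has groups $T_l^\pm$ $(0\le l\le m)$ of two
levels, with scores $0,2^l$, where $T_0^+=T_0^-$ and $T_m^+=T_m^-$. Add to the
scores in each group an offset $o(\cdot)$, choosing the offsets and $1$
linearly independent over $\mathbb Q$. For each $l<m$ and each sign, the third
variable has three levels, with scores
\[
o(S_l^\pm)-o(T_l^\pm),\qquad o(S_l^\pm)-o(T_l^\pm)+2^l,\qquad
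o(S_l^\pm)-o(T_{l+1}^\pm).
\]
Let $F$ be the flat where the first score minus the second equals the third.

Each level of the third variable contains exactly two cells of $F$, on which a
move has opposite entries. Record the entry at the cell with the higher second
score. The margins in $S_l^\pm$ force the three recorded entries to be
$\gamma_l^\pm,\gamma_l^\pm,-\gamma_l^\pm$. The margins of the second variable
give $\gamma_{l-1}^\pm=2\gamma_l^\pm$ for $0<l<m$, and
$\gamma_l^+=-\gamma_l^-$ for $l=0,m-1$. Thus the moves on $F$ are the integer
multiples of one move $\zeta$, with $\gamma_l^\pm=\pm2^{m-1-l}$. Its degree is
$6(2^m-1)>(n/72)^3$.

Now replace each level by $M_l=2^{\lceil(m-l)/3\rceil}$ copies with the same
score. Here $l$ is the least index such that the level occurs in a cell of $F$
whose first level is in $S_l^+\cup S_l^-$. Each variable then has at most
$6\sum_lM_l<36\cdot2^\mu\le n$ levels. The copies of the cells of $F$ form a
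flat $F'$ of the $n\times n\times n$ table.

A cell where $2\zeta$ has the entry $\pm2^{m-l}$ becomes a box with at least
$2^{m-l}$ cells. Its sides are $M_l$ or $M_{l-1}$, and so divide $2^{m-l}$.
View the box as a product of three cyclic groups. Select $2^{m-l}$ cells
forming a union of cosets of the subgroup generated by $(1,1,1)$, and give them
the sign of the entry. The selection has uniform one-way margins in each box,
so we obtain a square-free move $z$ on $F'$.

Summation over copies sends moves on $F'$ to multiples of $\zeta$, does not
increase degrees, and sends $z$ to $2\zeta$. Hence every path on $F'$ between
the negative and positive parts of $z$ uses a move of degree at least that of
$\zeta$. Proposition \ref{prop:flat}(i) completes the proof.
\end{proof}

\section{Concluding remarks}
\label{sec:remarks}

Reflection patterns give connectivity in models where moves of degree two are
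not distance reducing. Apart from models with core $2^8$, they account for
every hierarchical model whose zero-one tables are connected in degree two.

We have not decided the format $2^8$. The computer enumeration of
\citet{muroga} shows that a Boolean function of eight variables admitting no
move of degree two is a threshold function. Such a function is alone in its
fiber \citep{chow}. A disconnected fiber for $2^8$ would therefore have no
isolated table, unlike the fibers given by our obstructions.

We also do not know whether Condition \ref{cond} for $\cB_2$ is necessary for
connectivity for arbitrary configurations. The polytomous many-facet Rasch
model, which is not hierarchical, is a natural next case.

\end{document}
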